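\documentclass[aps,prx,onecolumn,notitlepage,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm,braket,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\calA}{\mathcal A}
\newcommand{\calG}{\mathcal G}
\newcommand{\calS}{\mathcal S}
\newcommand{\calE}{\mathcal E}
\newcommand{\CC}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Et}{\widetilde{\mathbb E}}
\newcommand{\one}{\mathbf 1}
\newcommand{\hs}[1]{\|#1\|_{\rm HS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\col}{col}

\begin{document}

\title{Overconcentration as the price of generating quantum ensembles without feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Monitored quantum generative models can overconcentrate: once the measurement record is fixed, the output hardly depends on the input. This has been derived for random circuits and observed in trained ones, which leaves open whether a better circuit or input ensemble could avoid it. We find the optimal trade-off for a typical large data set, the uniform ensemble of $M$ independent Haar-random states in dimension $d_A\to\infty$. We assume $M\gg d_Bd_A^2\log d_A$ and $\log M\ll d_A$, where $d_B$ is the ancilla dimension. Consider all monitored circuits without feedback, with any depth, unitaries and pure-state input ensemble, whose accuracy and generative power are at least $1-\epsilon$. If $\epsilon\ll d_A^{-1/2}$, their input sensitivity $\calS$ tends to zero. If $\sqrt{\log M/d_A}\ll\epsilon\ll1$, the best achievable sensitivity obeys $1-\calS=(4/9+o(1))/(d_A\epsilon^2)$, and one ancilla qubit attains it. One bit of feedback removes the trade-off. For every finite target, a one-ancilla circuit that may halt on a measurement outcome has perfect accuracy and generative power, with sensitivity within a factor $1-1/d_A$ of the maximum for a perfectly accurate model. The constructions use unrestricted unitaries and a depth that grows linearly with $M$.
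\end{abstract}

\maketitle

\section{Introduction}

A generative model for quantum state ensembles has two sources of randomness: its input state and its measurement outcomes. The quantum denoising diffusion probabilistic model (QuDDPM) uses both, passing a random input through a sequence of trained unitaries and ancilla measurements~\cite{quddpm}. Mo, Zhang and Zhuang recently found that the second source can crowd out the first, an effect they named overconcentration~\cite{mzz}. They introduced three metrics for it: accuracy, generative power and input sensitivity. They computed the initial decay of sensitivity in Haar-random circuits and saw numerically that trained circuits gain the first two metrics at the expense of the third. They proposed truncating the circuit at a fixed depth, and named adaptive truncation and feedback as directions for future work.

For random circuits, the loss of sensitivity is an instance of dynamical purification, which is well studied~\cite{gh,fhh,bsc,dlnz,lifetime}. That theory cannot decide whether the trade-off is unavoidable, because a designed circuit need not purify. An ancilla that only tosses a coin to select a unitary preserves all overlaps at every depth. Other related results address different questions. Tran \emph{et al.} proved that projected ensembles approximate every target, with an ancilla register that grows with the target~\cite{tran}. Huang, Zhao and Li bounded the strength of Hamiltonian feedback needed to prepare an ensemble under prescribed continuous monitoring~\cite{hzl}. With feedback, one reused ancilla qubit is known to implement any instrument~\cite{lv,ao,shen,ss}. We know of no earlier bound that forces overconcentration for all circuits, depths and input ensembles.

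Here we prove such a bound for large random data sets, and show that its leading constant is optimal. We also identify its cause: a circuit without feedback must apply the same operation to runs that have already produced their sample and to runs that have not.

\section{Overview}

There are three results. First, for a large random target, every fixed-depth model with generative power $\calG$ close to one obeys an uncertainty relation between accuracy $\calA$ and sensitivity $\calS$ (Theorem~\ref{thm:main}). When $d_A(1-\calA)^2\gg\log M$, it reads
\begin{equation}
d_A\,(1-\calA)^2\,(1-\calS)\ \ge\ \tfrac49-o(1).
\end{equation}
When $d_A(1-\calA)^2\to0$, the sensitivity vanishes. Second, an explicit circuit with one ancilla qubit attains the constant $4/9$ (Theorem~\ref{thm:achieve} and Corollary~\ref{cor}). Third, adaptive truncation removes the trade-off for every finite target (Theorem~\ref{thm:adaptive}).

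Section~\ref{sec:model} fixes the model and metrics. Section~\ref{sec:fixed} treats fixed depth, Sec.~\ref{sec:adaptive} treats adaptive truncation, and Sec.~\ref{sec:discussion} lists what remains open. The proofs are in the appendices.

\section{Generative model framework and performance metrics}
\label{sec:model}

A \emph{fixed-depth model} consists of an ensemble $\calE_0$ of pure input states in $\CC^{d_A}$ and a sequence of $T$ steps. Step $t$ applies a unitary to the system and a fresh ancilla of dimension $d_B\ge2$, then measures the ancilla in a basis. Equivalently, it applies $d_B$ Kraus operators satisfying $\sum_iK_i^{(t)\dagger}K_i^{(t)}=I$. The depth, the unitaries and $\calE_0$ may depend on the target in any way, but they do not depend on measurement outcomes. This class contains the original and truncated QuDDPM and the one-step models of Ref.~\cite{mzz}.

Let $Z=(Z_1,\dots,Z_T)$ be the record and $\psi$ the output. Write $\calE_{\rm gen}$ for the law of $\psi$, $\calE_{\rm gen}(\psi_0)$ for its law given the input $\psi_0$, and $\rho_Z=\E[\ket\psi\!\bra\psi\mid Z]$. The metrics of Ref.~\cite{mzz} are
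\begin{equation}
\calA=1-W_2(\calE_{\rm gen},\calE_{\rm tar}),\qquad
\calG=1-\E_{\psi_0}W_2(\calE_{\rm gen}(\psi_0),\calE_{\rm tar}),\qquad
\calS=1-\E\tr\rho_Z^2 .
\end{equation}
Here $W_2^2$ is the minimum over couplings of the mean squared trace distance $1-|\langle\psi|\phi\rangle|^2$. Convexity of $W_2^2$ and $W_2\le1$ give $(1-\calA)^2\le1-\calG$.

Let $\bar\rho$ be the average state of the target and $\gamma=\tr\bar\rho^2$. By convexity of the purity, $\calA=1$ implies $\calS\le1-\gamma$, with or without feedback.

A \emph{random target} is the uniform ensemble on $M$ independent Haar-random states $\phi_1,\dots,\phi_M$. We always take it in the limit
\begin{equation}
d_A\to\infty,\qquad \frac{M}{d_Bd_A^2\log d_A}\to\infty,\qquad \frac{\log M}{d_A}\to0 .
\label{eq:regime}
\end{equation}
For example, $M=d_A^3$ with a fixed ancilla size is allowed.

\section{Overconcentration at any fixed depth}
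\label{sec:fixed}

\subsection{A bound for all circuits and input ensembles}

The main result is the following (see Appendices~\ref{app:geometry} and~\ref{app:main} for the proof).

\begin{theorem}
\label{thm:main}
For every $\delta>0$ there are constants $c,C>0$ such that, with probability tending to one in the limit~\eqref{eq:regime}, a random target has the following property. Every fixed-depth model with $\calG\ge1-c$ satisfies
\begin{align*}
&{\rm(a)}\quad 1-\calS\ \ge\ \frac{4/9-\delta}{d_A(1-\calA)^2+C\log M};\\
&{\rm(b)}\quad \calS\le\delta\quad\text{if}\quad d_A(1-\calA)^2\le c .
\end{align*}
\end{theorem}

The bounds do not involve $T$, so no choice of truncation point evades them.

The mechanism is as follows. Cut the circuit at some time. Call a run \emph{waiting} if the outcomes after the cut help to predict which target state it will produce, and \emph{finished} otherwise. A random target has no symmetry that would let one step create many samples at once. The finished fraction therefore rises almost continuously from zero to one as the cut moves forward. At an intermediate cut, both kinds of run share one Hilbert space. If the waiting runs carry an $r$-dimensional memory of the input, the finished runs lose $r$ dimensions, and with them a fraction $r/d_A$ of their fidelity. Summing this cost over cuts gives (a). Part (b) shows that a memory of even two dimensions has a cost of order $1/d_A$.

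Cutting a sequential sampler in time is a standard idea in classical space lower bounds~\cite{cgz}. The additional difficulties here are that the memory is a continuous state vector and that the two kinds of run can be superposed.

\subsection{An optimal circuit with one ancilla qubit}

The same picture suggests a construction. Store the input in $k$ basis states, and convert these one after another into target samples, without revealing which was occupied. A sample needs to avoid only a buffer level and the levels that are still in use (see Appendix~\ref{app:construct}).

\begin{theorem}
\label{thm:achieve}
Let the target be any ensemble of $M$ pure states, let $1\le k\le d_A-2$, and put $\epsilon_k^2=(k+5)/(3d_A)$. There is a fixed-depth model with one ancilla qubit, $k$ orthogonal inputs and depth $2kM$ such that
\begin{equation}
\calA,\calG\ge1-\epsilon_k,\qquad 1-\calS\le\frac4{3k}+\bigl(\sqrt\gamma+\epsilon_k^2\bigr)^2 .
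\end{equation}
If $\bar\rho$ has at least $k+1$ zero eigenvalues, the same holds with $\epsilon_k$ replaced by $0$.
\end{theorem}

For $\epsilon>0$, let $\calS^*(\epsilon)$ be the supremum of $\calS$ over fixed-depth models with ancilla dimension $d_B$ and $\calA,\calG\ge1-\epsilon$. Appendix~\ref{app:construct} shows that such models exist for every $\epsilon>0$ and derives the optimal trade-off.

\begin{corollary}
\label{cor}
For a random target in the limit~\eqref{eq:regime}, the following hold in probability:
\begin{align}
\calS^*(\epsilon)&\to0 &&\text{if } d_A\epsilon^2\to0,\\
1-\calS^*(\epsilon)&=\frac{4+o(1)}{9\,d_A\epsilon^2} &&\text{if } \epsilon\to0\text{ and } d_A\epsilon^2/\log M\to\infty .
\end{align}
\end{corollary}

The quantity $-\log_2(1-\calS)$ counts the bits of input variation that survive in the conditional ensemble. In the second regime its optimum is $\log_2d_A-2\log_2(1/\epsilon)+\log_2(9/4)+o(1)$. Each halving of the error erases two more bits.

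\section{Removing the trade-off: adaptive truncation}
\label{sec:adaptive}

An \emph{adaptively truncated model} runs a predetermined sequence of one-ancilla steps and halts at the first outcome $1$. Its controller stores one bit, namely whether it has halted. The record includes the halting time.

\begin{theorem}
\label{thm:adaptive}
For any target of $M$ pure states in dimension $d_A\ge2$, there is an adaptively truncated model with uniformly random computational-basis inputs and at most $d_A^2M$ steps such that
\begin{equation}
\calA=\calG=1,\qquad \calS=(1-\gamma)\Bigl(1-\frac1{d_A}\Bigr).
\end{equation}
\end{theorem}

The proof, in Appendix~\ref{app:construct}, applies the known sequential implementation of instruments~\cite{lv,ao,shen,ss} to a suitable instrument. The theorem matters through its contrast with Theorem~\ref{thm:main}. For the same random target and the same single ancilla, as the error goes to zero, the optimal sensitivity is $o(1)$ at fixed depth and $1-o(1)$ with the halting bit.

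If $d_B\ge d_A^2M$, the same instrument can be applied in a single step. Some restriction on the ancilla size, as in Eq.~\eqref{eq:regime}, is therefore necessary.

\section{Discussion and Outlook}
\label{sec:discussion}

For large random data sets, the trade-off observed in Ref.~\cite{mzz} survives optimization over all circuits, depths and pure-state input ensembles, and a halting bit removes it. Structured targets can behave differently. The three-qubit logical circle of Ref.~\cite{mzz} spans two of eight dimensions, so the last sentence of Theorem~\ref{thm:achieve} applies to any finite sample of it. A benchmark meant to expose the present obstruction should fill the Hilbert space. Its individual states need not be complex, since Theorem~\ref{thm:main}(a) also holds for samples from sufficiently accurate designs of order $\gg\log M$ (end of Appendix~\ref{app:geometry}).

Several questions remain. We have not determined the exact trade-off in the window $1\lesssim d_A\epsilon^2\lesssim\log M$. Our constructions are existence results, with no guarantee on gate count or trainability. It would be useful to test whether a halting rule can be learned within the layerwise training of QuDDPM.

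\appendix

\section{Geometry of a random target}
\label{app:geometry}

Throughout the appendices $d=d_A$, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ the operator norm. Indices $j\in\{1,\dots,M\}$ are called \emph{labels}. ``Typically'' means with probability tending to one in the limit~\eqref{eq:regime}.

L\'evy's inequality~\cite{ledoux} gives absolute constants $C_0,c_0$ such that, for Haar-random $\phi$ and any linear map $O$ on $\CC^d$ with $\|O\|\le1$,
\begin{equation}
\Pr\Bigl(\bigl|\,|O\phi|-\hs O/\sqrt d\,\bigr|>x\Bigr)\le C_0e^{-c_0dx^2}.
\label{eq:levy}
\end{equation}
Taking $O$ of rank one shows that typically
\[
\mu:=\max_{i\ne j}|\langle\phi_i|\phi_j\rangle|=\mathcal O\bigl(\sqrt{\log M/d}\bigr)=o(1).
\]
Since the circuit is chosen after the target, we need estimates that hold for all operators at once. The next lemma supplies them.

\begin{lemma}
\label{lem:transfer}
For each $\vartheta$ in a finite set $\Theta$, fix a measurable relation ``$\phi$ is bad with witnesses $\chi_1,\dots,\chi_n$.'' Suppose that, for every set of at most $M$ states with pairwise overlaps below $1/12$, the states that are bad with witnesses from this set have Haar measure at most $p$. Call $j$ bad if $\phi_j$ is bad with witnesses from $\{\phi_i:i\ne j\}$. Then
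\[
\Pr\bigl(\mu<\tfrac1{12}\text{ and some $\vartheta$ has at least $(2n+1)s$ bad labels}\bigr)\le|\Theta|\binom Msp^s .
\]
\end{lemma}

\begin{proof}
Join each bad label to one chosen tuple of witnesses. The graph induced on the bad labels has average degree at most $2n$, so Tur\'an's theorem gives an independent set of size $s$. All its witnesses lie outside it. Now fix $\vartheta$ and a set of $s$ labels, and condition on the other states. The $s$ events of being bad with outside witnesses are independent, and each has probability at most $p$. A union bound finishes the proof.
\end{proof}

\subsection{Most target states cannot be cancelled by others}

Let $\mathcal H_n=(\CC^d)^n$, and let $e_1,\dots,e_n$ be the standard basis of $\CC^n$. For $\alpha\in\CC^n$ define $\Gamma_\alpha:\CC^d\to\mathcal H_n$ by $\Gamma_\alpha x=(\alpha_1x,\dots,\alpha_nx)$. For a vector $V=(\beta_1\phi_{j_1},\dots,\beta_n\phi_{j_n})$, put $\alpha^{(j)}=(\beta_a\one\{j_a=j\})_{a\le n}$. Then $V=\sum_j\Gamma_{\alpha^{(j)}}\phi_j$.

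\begin{lemma}
\label{lem:generic}
For each $n$ there is $C_n$ such that the following holds typically, with $\kappa=C_n\sqrt{\log M/d}$. Every contraction $N$ on $\mathcal H_n$ has an exceptional set $\Xi(N)$ of at most $C_nd^2$ labels such that, for every $V$ as above, every $j\notin\Xi(N)$ and $\alpha=\alpha^{(j)}$,
\begin{equation}
|N\Gamma_\alpha\phi_j|-\kappa|V|\ \le\ \hs{N\Gamma_\alpha}/\sqrt d\ \le\ |NV|+\kappa|V| .
\label{eq:generic}
\end{equation}
\end{lemma}

\begin{proof}
Take $1/d$-nets $\Theta$ of the contractions and $\Omega$ of the unit sphere of $\CC^n$, with $|\Theta|\le(3d)^{2n^2d^2}$ and $|\Omega|\le(3d)^{2n}$. Rounding $N$ and $\alpha/|\alpha|$ to these nets costs $\mathcal O(|V|/d)$, which we absorb in $\kappa|V|$.

For $N\in\Theta$ and witnesses $\chi_1,\dots,\chi_n$, let $P$ project onto the orthogonal complement of the $n$ vectors $N\Gamma_{e_a}\chi_a$. Call $\phi$ bad if the deviation in Eq.~\eqref{eq:levy} exceeds $C'\sqrt{\log M/d}$ for $O=N\Gamma_\omega$ or $O=PN\Gamma_\omega$, for some $\omega\in\Omega$. Since $M\ge d$, a union bound over $\Omega$ and the $M^n$ witness tuples gives $p=M^{-2}$ when $C'=C'(n)$ is large. Apply Lemma~\ref{lem:transfer} with $s=5n^2d^2$. Its bound is at most $|\Theta|M^{-s}\to0$.

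Let $\Xi(N)$ be the set of bad labels. For $j\notin\Xi(N)$ the first inequality is immediate. For the second, take $\chi_a=\phi_{j_a}$ whenever $j_a\ne j$. Then $|NV|\ge|PNV|=|PN\Gamma_\alpha\phi_j|$, and $\hs{PN\Gamma_\alpha}\ge\hs{N\Gamma_\alpha}-\sqrt n\,|\alpha|$.
\end{proof}

\subsection{Rigidity below the scale $d^{-1/2}$}

The next lemma is used only for part (b). It says that a linear relation which matches many target states to target states must be nearly scalar or nearly of rank one.

\begin{lemma}
\label{lem:rigid}
For each $\eta\in(0,1)$ there is $\sigma\in(0,1)$ such that the following holds typically. Let $R\subset\mathcal H_2$ be a subspace of dimension at most $d$. Suppose that for at least $\eta M$ labels $j$ there are a label $j'$ and a scalar $|b|\le1/\eta$ with $\dist((\phi_j,b\phi_{j'}),R)\le\sigma/\sqrt d$. Then one of the following holds:
\begin{enumerate}
\item[(i)] there is a scalar $|\lambda|\le1/\eta$ with $|y_2-\lambda y_1|\le\eta|Y|$ for all $Y=(y_1,y_2)\in R$;
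\item[(ii)] there is a complex line $\ell$ with $\dist(y_2,\ell)\le\eta|Y|$ for all $Y=(y_1,y_2)\in R$.
\end{enumerate}
\end{lemma}

\begin{proof}
Enlarge $R$ to dimension $d$. The $d$-dimensional subspaces have a $1/d$-net, in the operator norm of their projectors, consisting of $e^{\mathcal O(d^2\log d)}$ graphs $\{(x,Kx)\}$. For large $d$ it suffices to treat these graphs, with $2\sigma$ in the hypothesis and $\eta/2$ in the conclusions. With $L=(I+KK^\dagger)^{-1/2}$, the distance of $(x,v)$ from the graph is $|L(v-Kx)|$. If $K$ has singular values $k_1\ge k_2\ge\cdots$, then $LK$ has singular values $s_i=k_i/\sqrt{1+k_i^2}$ and the same singular vectors.

Put $\zeta=\eta^2/4$. If $s_2\le\zeta$, then (ii) holds with $\ell$ the top left singular direction. If $\hs{L(\lambda-K)}\le\zeta$ for some $|\lambda|\le1/\eta$, every unit vector of the graph of $\lambda I$ is within $\zeta$ of $R$. The converse then holds because the dimensions agree, and (i) follows.

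Let $\Theta$ consist of the remaining graphs. Call $\phi$ bad with witness $\chi$ if $|L(v-K\phi)|\le2\sigma/\sqrt d$ for some $v\in\CC\chi$, or for some $v=\lambda\phi$ with $|\lambda|\le1/\eta$. Write $\phi=g/|g|$ with $g$ standard complex Gaussian. Outside an event of probability $o(1)$ we have $|g|\le2\sqrt d$. After rescaling $v$, badness then implies
\begin{equation}
|L(v-Kg)|\le4\sigma .
\label{eq:bad}
\end{equation}

\emph{Case $v\in\CC\chi$.} Use coordinates $g_i$ along the right singular vectors, and condition on $g_3,\dots,g_d$. Then $Kg$ lies in a fixed subspace of dimension at most three. Except with probability $(16\sigma/\zeta)^2$, we have $|g_1|\ge16\sigma/\zeta$. In that case Eq.~\eqref{eq:bad} gives
\[
|v-Kg|\le4\sigma\sqrt{1+k_1^2}\le4\sigma k_1/\zeta\le k_1|g_1|/4\le|Kg|/4 .
\]
So $\chi$ has squared overlap at least $15/16$ with the fixed subspace. At most three witnesses do, because any four have total squared overlap less than $3(1+3/12)=15/4$. For each of these witnesses, choose a unit vector $w\perp L\chi$ in the span of the top two left singular vectors. Equation~\eqref{eq:bad} forces $|\langle w,LKg\rangle|\le4\sigma$. This Gaussian depends only on $g_1,g_2$ and has variance at least $\zeta^2$. The case therefore has probability $\mathcal O(\sigma^2/\zeta^2)$.

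\emph{Case $v=\lambda g$.} For $\alpha\in\CC^2$ let $O_\alpha=\alpha_2L-\alpha_1LK$, so that $\|O_\alpha\|\le|\alpha|$. The quadratic form $\hs{O_\alpha}^2$ has trace $d$. Diagonalizing it gives a Hilbert--Schmidt orthonormal basis $O_1,O_2$ for the span of the $O_\alpha$, with $\|O_1\|^2\le2/d$. Omit $O_2$ if the span has dimension one.

Both $|O_1g|^2-1$ and $\langle O_1g,O_2g\rangle$ have mean zero and variance at most $2/d$. Also, for $\xi\in(0,1)$,
\[
\Pr(|O_2g|^2\le\xi)\le e\,\E e^{-|O_2g|^2/\xi}\le e\xi .
\]
Hence, with probability at least $1-e\xi-o(1)$, we have $|O_\alpha g|^2\ge\frac\xi2\hs{O_\alpha}^2$ for all $\alpha$. For $\xi=32\sigma^2/\zeta^2$ this excludes Eq.~\eqref{eq:bad}, since $\hs{L(\lambda-K)}>\zeta$.

Thus $p=\mathcal O(\sigma^2/\zeta^2)+o(1)$. Lemma~\ref{lem:transfer}, with $n=1$ and $s=\lfloor\eta M/3\rfloor$, bounds the failure probability by $e^{\mathcal O(d^2\log d)}2^Mp^s+o(1)$. This tends to zero when $\sigma$ is small.
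\end{proof}

\emph{Samples from designs.} Part (a) uses the Haar measure only through Eq.~\eqref{eq:levy}, at $x=\mathcal O(\sqrt{\log M/d})$ with failure probability an inverse power of $M$. Put $h=\hs O/\sqrt d$. For even $q$, Eq.~\eqref{eq:levy} gives
\[
\E\bigl(|O\phi|^2-h^2\bigr)^q\le\bigl[C'\bigl(q/d+h\sqrt{q/d}\bigr)\bigr]^q .
\]
Markov's inequality, with $q$ a large multiple of $\log M$, recovers the required tail from this moment bound. So (a) also holds for independent samples from any law whose $q'$th moment operator is within $d^{-q'}$ of the Haar one in trace norm, where $q'/\log M\to\infty$. For $M$ polynomial in $d$, random circuits of size polynomial in $\log d$ provide such laws~\cite{bhh}.

\section{Derivation of the fixed-depth bound}
\label{app:main}

Fix a typical target and a model with $\calG\ge1-c$. Put $\epsilon=1-\calA$, so that $\epsilon^2\le c$. In this appendix $o(1)$ denotes a quantity that tends to zero as $d\to\infty$ and $c\to0$. It is uniform over models, cuts and events when the auxiliary constants are fixed. Those constants depend only on the $\delta$ of Theorem~\ref{thm:main}, and $c$ is chosen last.

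\subsection{Cuts and independent continuations}

Draw a label $J$ from the output $\psi$ according to an optimal coupling with the target. Then $J$ is uniform. For an event $F$ determined by the input, the record and $J$, put
\[
\err(F)=\E\bigl[(1-|\langle\phi_J|\psi\rangle|^2)\one_F\bigr].
\]
The total error is $\epsilon^2$.

Fix a cut $t\in\{0,\dots,T\}$. Let $X$ consist of the input and $Z_1,\dots,Z_t$, and let $\psi_X$ be the state at the cut. A value $z$ of $Z_{>t}$ has a Kraus operator $K_z$ that \emph{does not depend on $X$}. This is where we use the absence of feedback. Let $\pi$ be the law of $Z_{>t}$, and for $\pi(z)>0$ define
\[
y=K_z\psi_X/\sqrt{\pi(z)},\qquad \beta=\langle\phi_J,y\rangle,\qquad v=\beta\phi_J .
\]
Let $\Et$ denote expectation when $X$ and $z\sim\pi$ are drawn independently and $J$ is drawn from the state $y/|y|$ (arbitrarily if $y=0$). The physical law has density $|y|^2$ with respect to this reference law. Hence
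\begin{equation}
\Et[|y|^2\one_F\mid z]=\Pr(F\mid z),\qquad
\Et[|y-v|^2\one_F]=\err(F),\qquad
\rho_z:=\Et[yy^\dagger\mid z]=\E[\rho_Z\mid Z_{>t}=z].
\label{eq:ref}
\end{equation}

Now attach $n$ conditionally independent \emph{branches} $(z_a,J_a)$ to one $X$. Put $Y=(y_1,\dots,y_n)$ and $V=(v_1,\dots,v_n)$. Then $Y$ lies in the subspace
\[
R=\bigl\{\bigl(K_{z_a}x/\sqrt{\pi(z_a)}\bigr)_{a\le n}:x\in\CC^d\bigr\}\subset\mathcal H_n .
\]
It has dimension at most $d$ and depends only on $\vec z=(z_1,\dots,z_n)$. Let $\Pi$ be its projector and $\Pi^\perp=I-\Pi$. Since $|\Pi^\perp V|\le|V-Y|$, Lemma~\ref{lem:generic} gives, for $j\notin\Xi(\Pi^\perp)$ and $\alpha=\alpha^{(j)}$,
\begin{equation}
\hs{\Pi^\perp\Gamma_\alpha}\le\sqrt d\,\Delta,\qquad
|\Pi^\perp\Gamma_\alpha\phi_j|\le2\Delta,\qquad
\Delta:=|V-Y|+\kappa|V| .
\label{eq:Delta}
\end{equation}
For fixed $n$ we have $\Et\Delta^2=o(1)$.

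\subsection{Finished and waiting runs}

Put $H=\sqrt{Md_B}/d$, so that $d_B/H\to0$ and $Hd^2/M\to0$. Define
\[
\Lambda_t(Z_{>t})=\bigl\{j:\ \Pr(J=j\mid Z_{>s})\ge H/M\ \text{for some } t\le s\le T\bigr\},\qquad
F_t=\{J\notin\Lambda_t\}.
\]
A run is finished at $t$ on $F_t$, and waiting otherwise. The events $F_t$ increase with $t$, and $\Pr(F_T)=1$. Doob's maximal inequality, with the record revealed backwards, gives $\Pr(j\in\Lambda_t)\le1/H$ for each fixed $j$.

We use two consequences repeatedly. If $\Xi(\vec z)$ is a set of $\mathcal O(d^2)$ labels, then
\begin{equation}
\Et\bigl[|y_a|^2\one\{J_a\in\Xi\setminus\Lambda_t(z_a)\}\bigr]=\mathcal O(d^2H/M)=o(1).
\label{eq:avoid}
\end{equation}
If $\Lambda(z)$ is any list of labels and $a\ne b$, uniformity of $J$ gives
\begin{equation}
\Et\bigl[|y_b|^2\one\{J_b\in\Lambda(z_a)\}\bigr]=\E|\Lambda|/M .
\label{eq:list}
\end{equation}
For $\Lambda=\Lambda_t$ this is at most $1/H$.

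For an event $D$, let $D^{(a)}$ be that event on branch $a$, and put
\[
\col(D)=\Et\bigl[|y_1||y_2|\one_{D^{(1)}}\one\{J_1=J_2\}\bigr].
\]
By Cauchy--Schwarz and Eq.~\eqref{eq:list},
\begin{equation}
D\subset\{J\in\Lambda(z)\}\quad\Longrightarrow\quad\col(D)\le\sqrt{\E|\Lambda|/M}.
\label{eq:col}
\end{equation}

\begin{lemma}
\label{lem:continuous}
Every event $D\subset F_t$ satisfies $\Pr(D)^2\le2\col(D)+o(1)$. Consequently $\Pr(F_0)=o(1)$ and $\max_t\Pr(F_t\setminus F_{t-1})=o(1)$.
\end{lemma}

\begin{proof}
Take $n=2$ and $h_a=\hs{\Pi^\perp\Gamma_{e_a}}/\sqrt d\in[0,1]$. Then $h_1+h_2\ge h_1^2+h_2^2=\tr\Pi^\perp/d\ge1$. If $J_1\notin\Xi(\Pi^\perp)$, Eq.~\eqref{eq:Delta} gives
\[
h_1|\beta_1|\le\Delta+|y_2|\one\{J_1=J_2\}.
\]
Multiply by $|\beta_1|\one_{D^{(1)}}$ and average. By Eq.~\eqref{eq:avoid} and $|y_1|^2=|\beta_1|^2+|y_1-v_1|^2$, we get $\Et[h_1\Pr(D|z_1)]\le\col(D)+o(1)$. The same holds for branch $2$. The first claim follows because $z_1,z_2$ are independent and
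\[
h_1\Pr(D|z_1)+h_2\Pr(D|z_2)\ge\Pr(D|z_1)\Pr(D|z_2).
\]

On $F_t\setminus F_{t-1}$, the label has conditional probability at least $H/M$ given $(Z_t,Z_{>t})$. It therefore lies in a list of at most $d_BM/H$ labels determined by $Z_{>t}$. Equation~\eqref{eq:col} gives $\col(F_t\setminus F_{t-1})\le\sqrt{d_B/H}=o(1)$.

At $t=0$ the variable $X$ is the input, and Cauchy--Schwarz gives
\[
\col(F_0)^2\le\E\sum_j\Pr(J=j|X)^2\le\E\max_j\Pr(J=j|X).
\]
Let $\hat J$ label the target state nearest to $\psi$. Distinct target states are at trace distance at least $2/3$, so any other target state is at distance at least $1/3$ from $\psi$. Hence $\Pr(J\ne\hat J)\le9\epsilon^2$. Likewise, the law of $\hat J$ given $X$ is within $9W_2^2(\calE_{\rm gen}(X),\calE_{\rm tar})$ of uniform in total variation. Thus $\col(F_0)^2\le1/M+9\epsilon^2+9(1-\calG)=o(1)$.
\end{proof}

In particular, for every $u\in(0,1)$, the first cut with $\Pr(F_t)\ge u$ has $\Pr(F_t)=u+o(1)$.

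\subsection{The dimension cost of waiting}

Let $\tau_r(\rho)$ be the sum of the $r$ largest eigenvalues of $\rho$, and put $s(r)=\E\tau_r(\rho_Z)$. Since $\tau_r$ is convex, Eq.~\eqref{eq:ref} gives $\E\tau_r(\rho_z)\le s(r)$ at every cut.

\begin{lemma}
\label{lem:cut}
Fix $\delta_1\in(0,1)$, and let $\kappa$ be as in Lemma~\ref{lem:generic} with $n=\lceil300/\delta_1^4\rceil$. For large $d$ and small $c$ the following holds. If $s(r)\le1-\Pr(F_t)-\delta_1$, then every event $F\subset F_t$ satisfies
\begin{equation}
\sqrt{r/d}\,\Bigl(\sqrt{\Pr(F)}-\delta_1\Bigr)\le\sqrt{\err(F)}+\delta_1\epsilon+\kappa .
\end{equation}
\end{lemma}

\begin{proof}
Put $\theta=\delta_1/4$ and use $n$ branches.

\emph{Step 1: the finished branches share one label.} Let $\Xi(\vec z)\supset\Xi(\Pi^\perp)$ be any set of $\mathcal O(d^2)$ labels. Call a label \emph{free} if it lies outside $\Xi$ and outside every $\Lambda_t(z_a)$. A branch with a free label is finished. By Eqs.~\eqref{eq:avoid} and~\eqref{eq:list}, finished branches with other labels contribute $o(1)$ to $\Et|V|^2$.

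The maps $\Gamma_{\alpha^{(j)}}$ have orthogonal ranges, and $\tr\Pi\le d$. So at most one label has $\hs{\Pi\Gamma_{\alpha^{(j)}}}^2>d|\alpha^{(j)}|^2/2$. Every other free label has $|\alpha^{(j)}|^2\le2\Delta^2$ by Eq.~\eqref{eq:Delta}. Let $j_*$ be a free label maximizing $|\alpha^{(j)}|$, and put $\alpha=\alpha^{(j_*)}$, with $\alpha=0$ if no label is free. All free labels except $j_*$ then satisfy the same bound. Thus the restriction of $V$ to the finished branches differs from $\Gamma_\alpha\phi_{j_*}$ by $o(1)$ in mean square.

Let $\alpha'$ be the restriction of $\alpha$ to the branches on which $F$ holds. Let $Y^{\rm w}$ be the restriction of $Y$ to the waiting branches. Using $\Pi^\perp Y=0$ and the second bound in Eq.~\eqref{eq:Delta}, we obtain
\begin{equation}
\Et|\alpha'|^2\ge n\Pr(F)-o(1),\qquad \Et|\Pi^\perp Y^{\rm w}|^2=o(1).
\label{eq:step1}
\end{equation}

\emph{Step 2: the waiting branches use up $r$ dimensions of $R$.} Define the Gram matrix $G_{ab}=\Et[\langle Y^{\rm w}_a,Y^{\rm w}_b\rangle\mid\vec z\,]$. Its diagonal entries are $G_{aa}=1-\Pr(F_t|z_a)$. For $a\ne b$, replacing $y$ by $v$ and using Eq.~\eqref{eq:col} gives $\Et|G_{ab}|\le2\epsilon+\mu+H^{-1/2}=o(1)$. Call $\vec z$ \emph{good} if
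\[
\|G\|\le2,\qquad \Et\bigl[|\Pi^\perp Y^{\rm w}|^2\mid\vec z\,\bigr]\le1,\qquad
\sum_a\bigl[G_{aa}-\tau_r(\rho_{z_a})\bigr]\ge n\delta_1/2 .
\]
The summands are independent, lie in $[-1,1]$, and have mean at least $\delta_1$. By Chebyshev's and Markov's inequalities, $\vec z$ fails to be good with probability at most $4/(n\delta_1^2)+o(1)\le\theta^2$.

Fix a good $\vec z$ and a unit vector $\omega\in\CC^n$. Let $W\subset R$ be spanned by the eigenvectors in $R$ of $\Pi\Gamma_\omega\Gamma_\omega^\dagger\Pi$ with eigenvalue at most $\theta^2$. Every $x\in\mathcal H_n$ satisfies
\[
\dist(x,W)^2\le|\Pi^\perp x|^2+\theta^{-2}|\Gamma_\omega^\dagger\Pi x|^2
\le|\Pi^\perp x|^2+2\theta^{-2}\bigl(|\Gamma_\omega^\dagger x|^2+|\Pi^\perp x|^2\bigr).
\]
Since $\Et[|\Gamma_\omega^\dagger Y^{\rm w}|^2\mid\vec z\,]\le\|G\|$, it follows that $\Et[\dist(Y^{\rm w},W)^2\mid\vec z\,]\le7/\theta^2<n\delta_1/2$.

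Suppose that $\dim W\le r$. The image $W_a\subset\CC^d$ of $W$ in branch $a$ then has dimension at most $r$, so
\[
\Et\bigl[\dist(Y^{\rm w},W)^2\mid\vec z\,\bigr]\ge\sum_a\Et\bigl[\dist(Y_a^{\rm w},W_a)^2\mid\vec z\,\bigr]
\ge\sum_a\bigl[G_{aa}-\tau_r(\rho_{z_a})\bigr]\ge n\delta_1/2 .
\]
This is a contradiction, so $\dim W>r$. As $\dim R\le d$, the map $\Pi\Gamma_\omega$ has fewer than $d-r$ singular values above $\theta$. Hence there is a rank-$r$ projector $P_\omega$ on $\CC^d$ with
\begin{equation}
\|\Pi\Gamma_\omega P_\omega\|\le\theta .
\label{eq:lost}
\end{equation}

\emph{Step 3: the error falls on $F$.} Fix a finite $\theta$-net $\Omega$ of the unit sphere of $\CC^n$. For good $\vec z$ and $\omega\in\Omega$, put $N_\omega=P_\omega\Gamma_\omega^\dagger\Pi^\perp$. Regard it as a contraction on $\mathcal H_n$ by embedding $\CC^d$. In Step~1, let $\Xi$ be the union of $\Xi(\Pi^\perp)$ and all the sets $\Xi(N_\omega)$. This is not circular, because goodness and $P_\omega$ do not depend on $\Xi$.

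If $\alpha'\ne0$, choose $\omega\in\Omega$ within $\theta$ of $\alpha'/|\alpha'|$. Let $(V-Y)_F$ be the restriction of $V-Y$ to the branches on which $F$ holds. Since $N_\omega Y=0$, Eq.~\eqref{eq:lost} gives
\[
|N_\omega V|\le|\Gamma_\omega^\dagger(V-Y)|+\theta|V-Y|\le|(V-Y)_F|+2\theta|V-Y| .
\]
On the other hand, $N_\omega\Gamma_\alpha=\langle\omega,\alpha\rangle P_\omega-P_\omega\Gamma_\omega^\dagger\Pi\Gamma_\alpha$. Here $|\langle\omega,\alpha\rangle|\ge|\alpha'|-\theta|V|$, and the second term has rank at most $r$ and norm at most $\theta|V|$. So $\hs{N_\omega\Gamma_\alpha}\ge\sqrt r\,(|\alpha'|-2\theta|V|)$. Lemma~\ref{lem:generic}, applied to $N_\omega$ and $j_*$, now yields
\[
\sqrt{r/d}\;|\alpha'|\,\one\{\vec z\text{ good}\}\le|(V-Y)_F|+2\theta|V-Y|+\bigl(2\theta\sqrt{r/d}+\kappa\bigr)|V| .
\]
This also holds when $\alpha'=0$.

Take root mean squares and divide by $\sqrt n$. The right side becomes at most $\sqrt{\err(F)}+2\theta\epsilon+2\theta\sqrt{r/d}+\kappa$. By Eq.~\eqref{eq:step1} and $\Et[|\alpha'|^2\mid\vec z\,]\le n$, the left side becomes at least $\sqrt{r/d}\,(\sqrt{\Pr(F)}-\theta-o(1))$. The lemma follows.
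\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(a)}

For $0<x\le d$, let $f(x)$ be the expectation of the $\lceil x\rceil$th largest eigenvalue of $\rho_Z$. Extend $s$ by $s(x)=\int_0^xf$, and let $q$ be its inverse on $[0,1)$. Jensen's inequality gives $1-\calS\ge\int f^2$.

Fix a large integer $m$. By Lemma~\ref{lem:continuous}, there are increasing cuts $t_1,\dots,t_{m-2}$ with $\Pr(F_{t_i})=i/m+o(1)$. Put $D_1=F_{t_1}$ and $D_i=F_{t_i}\setminus F_{t_{i-1}}$ for $i>1$. These events are disjoint and have probability $1/m+o(1)$.

Put $r_i=\lfloor q(1-(i+1)/m)\rfloor$, so that $s(r_i)\le1-(i+1)/m$. Apply Lemma~\ref{lem:cut} at the cut $t_i$, with $F=D_i$, $r=r_i$ and $\delta_1=m^{-2}$. Taking the Euclidean norm over $i$ and using $\sum_i\err(D_i)\le\epsilon^2$ gives
\[
\Bigl(1-\frac1m\Bigr)\Bigl(\frac1{md}\sum_ir_i\Bigr)^{1/2}\le\Bigl(1+\frac1m\Bigr)\epsilon+\sqrt m\,\kappa .
\]
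Let $s_0=1-2/m$. Since $q$ is increasing, there is $C=C(m)$ such that
\begin{equation}
m_1:=\int_0^{q(s_0)}xf(x)\,dx=\int_0^{s_0}q\ \le\ 1+\frac1m\sum_ir_i\ \le\ \bigl(1+\mathcal O(1/m)\bigr)d\epsilon^2+C\log M .
\label{eq:moment}
\end{equation}
The quantity $m_1$ is a truncated form of the guesswork~\cite{massey} of the conditional spectrum.

It remains to apply an elementary inequality of Carlson type. For $x_1>0$, Cauchy--Schwarz gives
\[
s_0\le\int_0^{q(s_0)}f(x)\Bigl[\Bigl(1-\frac x{x_1}\Bigr)_++\frac x{x_1}\Bigr]dx\le\Bigl(\frac{x_1}3\int f^2\Bigr)^{1/2}+\frac{m_1}{x_1}.
\]
The choice $x_1=3m_1/s_0$ yields $m_1\int f^2\ge\frac49s_0^3$. Combining this with Eq.~\eqref{eq:moment} and taking $m$ large proves (a). \qed

\subsection{Proof of Theorem~\ref{thm:main}(b)}

Now $d\epsilon^2=o(1)$. Fix a small $u>0$ and a cut with $\Pr(F_t)=u+o(1)$. Put $H_0=(18/u^2)^2$ and $\eta=u/(8H_0)$, and let $\sigma$ be given by Lemma~\ref{lem:rigid}.

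Let $F$ be the event that the label has conditional probability less than $H_0/M$ given $z$. Equation~\eqref{eq:col} and Lemma~\ref{lem:continuous} give $\Pr(F_t\setminus F)\le u/3+o(1)$, so $\Pr(F)\ge u/2$. The values $z$ with $\Pr(F|z)\ge u/4$ therefore have probability at least $u/4$. Write $\epsilon_z^2=\Et[|y-v|^2\mid z]$. Among these values, fix $z_1$ with $\epsilon_{z_1}^2\le4\epsilon^2/u$.

Consider any $z_2$ with $\epsilon_{z_2}^2\le\epsilon^2/u$. Such values have probability at least $1-u$. Condition on $z_1,z_2$ and weight the reference law by $|y_1|^2$. Under this probability law:
\begin{itemize}
\item $F^{(1)}$ has probability at least $u/4$;
\item $|y_2|>|y_1|/(2\eta)$ has probability at most $4\eta^2$;
\item $|V-Y|>\sigma|y_1|/(2\sqrt d)$ has probability at most $20d\epsilon^2/(u\sigma^2)=o(1)$.
\end{itemize}
So with probability at least $u/8$ the first event holds and the other two fail. Then $|\beta_1|\ge|y_1|/2$, and $V/\beta_1=(\phi_{J_1},b\phi_{J_2})$ has $|b|\le1/\eta$ and lies within $\sigma/\sqrt d$ of $R$. Each label contributes less than $H_0/M$ to $F^{(1)}$, so at least $\eta M$ labels $J_1$ occur in this way. Lemma~\ref{lem:rigid} applies. Call $z_2$ of type (i) or (ii) according to its conclusion.

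For type (i), $\Et[|y_2-\lambda y_1|^2\mid z_1,z_2]\le2\eta^2$. If $J_1\ne J_2$, then $|v_2-\lambda v_1|\ge\sqrt{1-\mu^2}\,|v_2|\ge|v_2|/2$. In all cases, therefore,
\[
|v_2|\,\one\{J_2\in\Lambda_t(z_2)\}\le2|v_2-\lambda v_1|+\eta^{-1}|y_1|\,\one\{J_1\in\Lambda_t(z_2)\}.
\]
Take root mean squares, restricted to $z_2$ of type (i). The last term contributes at most $\eta^{-1}H^{-1/2}$, because each fixed label lies in $\Lambda_t(z_2)$ with probability at most $1/H$. So a run is waiting and has a continuation of type (i) with probability at most $8\eta^2+o(1)$. Type (i) thus has total probability at most $u+8\eta^2+o(1)$.

For type (ii), $\tau_1(\rho_{z_2})\ge1-2\eta^2$. Hence $s(1)\ge1-2u-10\eta^2-o(1)\ge1-3u$, and $\calS\le1-s(1)^2\le6u$. Taking $u\le\delta/6$ proves (b). \qed

\section{Circuit constructions}
\label{app:construct}

Let the target give weight $\nu_j>0$ to $\phi_j$.

\subsection{Proof of Theorem~\ref{thm:achieve}}

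Let $\ket0,\dots,\ket{d-1}$ be eigenvectors of $\bar\rho$ in increasing order of eigenvalue. The input is $\ket r$, for $1\le r\le k$, with probability $w_r=2(k+1-r)/[k(k+1)]$. Then
\[
\sum_rw_r(r+1)=\frac{k+5}3,\qquad \sum_rw_r^2=\frac{2(2k+1)}{3k(k+1)}\le\frac4{3k}.
\]
Let $P_r$ project onto the span of $\ket{r+1},\dots,\ket{d-1}$. Let $\chi_{r,j}=P_r\phi_j/|P_r\phi_j|$, or any unit vector in that span if $P_r\phi_j=0$. Put $p_j=\nu_j/(\nu_j+\dots+\nu_M)$.

The circuit has phases $r=k,k-1,\dots,1$. In phase $r$, for $j=1,\dots,M$, it applies two steps:
\begin{enumerate}
\item Kraus operators $\sqrt{1-p_j}\,I$ and $\sqrt{p_j}\,U_r$, where $U_r$ exchanges $\ket0$ and $\ket r$;
\item Kraus operators $\bigl(I-\ket0\!\bra0\pm\ket{\chi_{r,j}}\!\bra0\bigr)/\sqrt2$.
\end{enumerate}
Both pairs satisfy the completeness relation.

Let $j_r$ be the first index at which $U_r$ is applied in phase $r$. The $j_r$ are independent with law $\nu$. The input $\ket r$ is unchanged until that moment, and then becomes $\chi_{r,j_r}$. This state is orthogonal to $\ket0,\dots,\ket r$, so no later step changes it. Before every step of the second kind, the state is either $\ket0$ or orthogonal to it, so each sign has probability $1/2$. The record is therefore independent of the input, and
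\[
\rho_Z=\sum_rw_r\ket{\chi_{r,j_r}}\!\bra{\chi_{r,j_r}} .
\]

Coupling $\chi_{r,j}$ with $\phi_j$ has mean squared cost $b_r=\tr[\bar\rho(I-P_r)]\le(r+1)/d$. Since $\sum_rw_rb_r\le\epsilon_k^2$, we get $\calA,\calG\ge1-\epsilon_k$.

Put $\bar\chi_r=\sum_j\nu_j\ket{\chi_{r,j}}\!\bra{\chi_{r,j}}$. Independence of the $j_r$ gives
\begin{equation}
1-\calS\le\sum_rw_r^2+\Bigl(\sum_rw_r\hs{\bar\chi_r}\Bigr)^2 .
\label{eq:purity}
\end{equation}
The operator $\bar\chi_r-P_r\bar\rho P_r$ is positive with trace $b_r$, so $\hs{\bar\chi_r}\le\sqrt\gamma+b_r$. This proves the stated bound. If $\bar\rho$ has $k+1$ zero eigenvalues, every $b_r$ vanishes. \qed

\subsection{Proof of Corollary~\ref{cor}}

We first check that every error $\epsilon>0$ is attainable. A \emph{sweep} toward $\phi$ consists of $d$ steps, one for each basis state $\ket l$, with Kraus operators $\sqrt p\ket\phi\!\bra l$ and $I-(1-\sqrt{1-p})\ket l\!\bra l$. With probability $1-p$ a sweep leaves the state unchanged. Otherwise it ends within $\mathcal O(p)$ of $\phi$. Cycle through sweeps toward $\phi_1,\dots,\phi_M$. As the number of cycles tends to infinity and then $p\to0$, the output law converges to the uniform target, uniformly in the input.

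The upper bounds on $\calS^*$ follow from Theorem~\ref{thm:main}. For the matching lower bound, run the circuit of Theorem~\ref{thm:achieve} in the computational basis, with $k=o(d)$. We have $\E\hs{d\bar\rho-I}^2\le d^2/M\to0$. So typically $\gamma=(1+o(1))/d$ and $\sum_rw_rb_r=(1+o(1))\epsilon_k^2$. By Eq.~\eqref{eq:levy}, typically $|P_k\phi_j|^2\ge1/2$ for all $j$, whence $\bar\chi_r\le2P_r\bar\rho P_r$. Equation~\eqref{eq:purity} gives
\[
1-\calS\le\frac4{3k}+4\gamma=\frac{4+o(1)}{3k}.
\]
Choosing $k=(3-o(1))d\epsilon^2$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:adaptive}}

For a tuple $\vec\jmath=(j_0,\dots,j_{d-1})$ put $\rho_{\vec\jmath}=d^{-1}\sum_r\ket{\phi_{j_r}}\!\bra{\phi_{j_r}}$. Under $\nu^{\otimes d}$, each coordinate has law $\nu$, and $\E\tr\rho_{\vec\jmath}^2=1/d+(1-1/d)\gamma$. These are $d(M-1)+1$ linear conditions. By Carath\'eodory's theorem, they also hold for a law $q$ supported on at most $d(M-1)+2\le dM$ tuples. Define
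\[
L_{\vec\jmath,l}=\sqrt{q(\vec\jmath)/d}\ \sum_{r=0}^{d-1}e^{2\pi ilr/d}\ket{\phi_{j_r}}\!\bra r,\qquad l=0,\dots,d-1 .
\]
Summing over $l$ cancels the off-diagonal terms, so $\sum L^\dagger L=I$. On input $\ket r$, outcome $(\vec\jmath,l)$ has probability $q(\vec\jmath)/d$ and produces $\phi_{j_r}$. Every basis input thus generates the target exactly, and the conditional state is $\rho_{\vec\jmath}$. This instrument has the stated metrics.

To implement it, enumerate the operators as $L_1,\dots,L_T$, where $T\le d^2M$. Put $D_t=(\sum_{s\ge t}L_s^\dagger L_s)^{1/2}$, so that $D_1=I$ and $D_{T+1}=0$. Since $|D_tx|^2=|D_{t+1}x|^2+|L_tx|^2$, the map $D_tx\mapsto(D_{t+1}x,L_tx)$ extends to an isometry $\CC^d\to\CC^d\oplus\CC^d$. Use its two components as the Kraus operators of step $t$, for outcomes $0$ and $1$. Halting at step $t$ then applies exactly $L_t$, and the circuit halts by step $T$ with certainty. \qed

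\end{document}
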